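# A Square-Root Law for the Core Created by Stochastic Nearest Neighbor Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Papachristou and Fotakis base their method for interest prediction on two properties of social networks, a sublinear core and homophily. Their Nearest Neighbor Influence Model (NNIM) describes the second and takes the first as an input. We show that NNIM produces a core on its own. We start $n$ statistically identical users with $d$ independent binary labels, whose popularities are drawn from a fixed law on $(0,1)$ other than the point mass at $1/2$. Each user follows her $k$ nearest neighbors, where $k=n^{a+o(1)}$ with $a<1$ and $(\log n)^{C_0}\le d\le\sqrt k$. We solve the dynamics for order $\sqrt{d/\log n}$ rounds. In each of them, with high probability, almost all links point to a core of $n^{\gamma+o(1)}$ users, with an explicit $\gamma<1$, and the core is renewed in the next round. We also determine the exponent of the domination number. If the popularity law has a density that is continuous and positive at $1/2$, the exponent eventually forgets the law. When the mean Hamming distance between users first falls to a level that is $o(d)$ but at least $d^{0.91}$, the core has $\sqrt{nk}\,n^{o(1)}$ users, the square root of the number of links.

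> *"In the future, everyone will be world-famous for 15 minutes."* (attributed to Andy Warhol, 1968)

## 1 Introduction

Many social networks have a *core*, a small set of users whom almost everybody follows. Papachristou and Fotakis [1] report that $n^{0.7}$ users cover, on average, about three quarters of the engaged users in their datasets. They use these influencers to initialize the interests of everyone else.

Their second ingredient is *homophily*, which they model by NNIM. In each round, every user links to the $k$ users whose binary interests are closest to hers. She then redraws each interest from those neighbors. The rule makes no reference to degree, status or age.

In [1] the two ingredients are separate, and the core is given from outside. We ask whether the second implies the first. *If the influencers are removed and all users start alike, does the network generated by NNIM develop a core, and of what size?*

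**Approach and Contribution.** The answer is yes, in the regime of many labels and larger neighborhoods stated in Section 2. A user whose interests happen to agree with the majority is slightly closer to everybody. Nearest neighbors are selected from the far tail of the similarity distribution, so this slight advantage becomes a polynomial gap in degree. Copying from such users then shifts the majority, which changes the advantage in the next round. We solve this feedback loop.

First, we show that the label frequencies follow an explicit flow (Theorem 1). Users become dependent as soon as they copy from each other, and we need tail probabilities of order $k/n$ over a growing number of rounds. The main technical point is that the differences between users cancel to first order in the selection of neighbors. The dependence therefore does not build up.

Second, we describe the network in each round through one statistic $\rho$ of the label frequencies (Theorem 2). Almost all links go to $n^{1+o(1)}(k/n)^{\rho^2}$ users, and no polynomially smaller set receives a constant fraction of them. We also find the exponent of the domination number, and show that past membership in the core gives no advantage.

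Third, we show that the dynamics drives $\rho^2$ to $1/2$ whenever the initial popularities have a continuous positive density at $1/2$ (Theorem 3). In this late phase the core has about $\sqrt{nk}$ users, whatever the initial law.

### 1.1 Related Work

**Core-periphery structure** is usually obtained by building a hierarchy or an incentive into the model. The model of [2] has a sublinear almost dominating set, and assigns the users to levels. The model of [3] combines similarity with popularity. Network formation games obtain a core from strategic linking [4, 5]. A square-root size for elites goes back to Price [6], and Avin et al. [7] relate it to the number of links through axioms that include a dense elite. Our core has that size, but it is not dense in their sense.

**Hubs in nearest neighbor graphs** of independent high-dimensional points are well known [8, 9], as is their tendency to lie near the mean. In lossy compression, the nearest word of a random codebook has an atypical type, so few codewords are used [10]. These works are the closest to ours, and the mechanism behind Theorem 2 is theirs. They concern independent samples. To our knowledge, neither the evolution of the hubs under copying nor the limiting exponent has been studied.

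**Opinion dynamics** with binary features and similarity-based interaction goes back to Axelrod [11]. Rossi and Frasca [12] study nearest neighbor averaging of real opinions. Both focus on the final opinions, whereas we study the degrees of the evolving network. We do not use the convergence results of [1].

**Selection in population genetics** supplies two ideas. Our drift has the form of the response to truncation selection [13], with a fitness function set by the population itself. The persistence of near-independence is a form of quasi-linkage equilibrium [14].

## 2 The Nearest Neighbor Influence Model without Influencers

We write binary labels as $\pm1$. In round $t$, each user $u$ of a set $U$ of size $n$ has a parameter vector $\xi_u^{(t)}\in[-1,1]^d$. She draws $X_u^{(t)}\in\{\pm1\}^d$ with mean $\xi_u^{(t)}$, independently over users and coordinates. The set $\mathcal K^{(t)}(u)$ consists of her $k$ nearest users in Hamming distance, herself included, with ties broken arbitrarily. Then
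$$\xi_u^{(t+1)}=\frac1k\sum_{v\in\mathcal K^{(t)}(u)}X_v^{(t)}.$$
The network of round $t$ has the $nk$ links $u\to v$ with $v\in\mathcal K^{(t)}(u)$.

**Assumptions.** The following hold throughout, as $n\to\infty$.

1. We have $k=n^{a+o(1)}$ for a constant $a\in[0,1)$, and $(\log n)^{C_0}\le d\le\sqrt k$ for a large absolute constant $C_0$.
2. The popularities $p_1,\dots,p_d$ are i.i.d. from a fixed law on $(0,1)$ that is not the point mass at $1/2$.
3. All users start alike, with $\xi_{ui}^{(0)}=2p_i-1$.

Let $m^{(t)}$ be the average of the vectors $\xi_u^{(t)}$. Omitting the superscript, put
$$D_i=1-m_i^2,\qquad \sigma_t^2=\sum_iD_i,\qquad \rho_t^2=\frac{1}{\sigma_t^2}\sum_i m_i^2D_i .$$
We call $\sigma_t^2$ the *diversity*. It is twice the expected Hamming distance between two independent draws from the population. The number $\rho_t^2$ is the share of the variance of $\langle X_u,X_v\rangle$, for a given $u$, that comes from how well $v$ agrees with the majority. These quantities are determined by the rounds before $t$.

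### 2.1 Core Formation through Interest Drift

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. Put $\kappa=k/n$, define $z$ by $\bar\Phi(z)=\kappa$, and put $\ell=\varphi(z)/\kappa$. Both $z$ and $\ell$ are $(1+o(1))\sqrt{2\log(n/k)}$.

We will show that one round increases $m_i$ by about $\lambda_t m_i(1-m_i^2)$, where $\lambda_t=\ell/\sigma_t$. The natural clock is therefore $s_t=\lambda_0+\dots+\lambda_{t-1}$. For $p$ drawn from the popularity law, define
$$\mu=\frac{2p-1}{2\sqrt{p(1-p)}},\qquad W_s=\frac1{1+\mu^2e^{2s}},\qquad \Psi(s)=\mathbb E W_s,\qquad R(s)=1-\frac{\mathbb E W_s^2}{\mathbb E W_s}.$$
The function $R$ is continuous, with values in $(0,1)$.

**Theorem 1 (Interests).** *With high probability, for all rounds $t$ with $s_t\le\frac1{10}\log d$,*
$$\sigma_t^2=(1+o(1))\,d\,\Psi(s_t),\qquad \rho_t^2=R(s_t)+o(1).$$
*For fixed $s>0$, the clock first exceeds $s$ in round $(1+o(1))\frac{\sqrt d}{\ell}\int_0^s\sqrt{\Psi(r)}\,dr$.*

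**The network.** Write $\rho_t=\cos\vartheta$ and $a=\sin^2\alpha$, with both angles in $[0,\pi/2]$. Define
$$\gamma=1-(1-a)\rho_t^2,\qquad \gamma'=\sin^2\big(\max\{\vartheta-\alpha,0\}\big).$$

**Theorem 2 (Core).** *Fix $c,\epsilon>0$. Let the round $t$ be chosen in advance or on the basis of earlier rounds, with $s_t\le\frac1{10}\log d$ and $c\le\rho_t\le1-c$. With high probability the network of round $t$ has the following properties.*

*(a) Some set of at most $n^{\gamma+\epsilon}$ users contains at least $(1-\epsilon)k$ neighbors of every user. No set of at most $n^{\gamma-\epsilon}$ users receives $\epsilon nk$ links.*

*(b) Some set of at most $n^{\gamma'+\epsilon}$ users contains a neighbor of every user. No set of at most $n^{\gamma'-\epsilon}$ users contains neighbors of $\epsilon n$ different users.*

*(c) If a set $S$ is determined by the earlier rounds, then every user has at most $(|S|/n+\epsilon)k$ neighbors in $S$.*

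The set in (a) is the *core*. It consists of the users with the largest values of $\langle m,X_v\rangle$. Its members also send almost all their links to it. By (c), the core of an earlier round receives a vanishing share of the links. By Theorem 1, the condition on $\rho_t$ holds with high probability for some $c$ whenever $s_t$ is bounded.

**Theorem 3 (Square-root law).** *Suppose that the popularity law has a density that is continuous and positive at $1/2$. Let $d^{0.91}\le V=o(d)$, and let $t$ be the first round with $\sigma_t^2\le V$. Then, with high probability, $\rho_t^2=1/2+o(1)$ and:*

- *for any fixed fraction in $(0,1)$, the smallest set that receives this fraction of the links has $\sqrt{nk}\,n^{o(1)}$ users;*
- *the smallest dominating set has $n^{1/2-\sqrt{a(1-a)}+o(1)}$ users if $a\le1/2$, and $n^{o(1)}$ users if $a\ge1/2$.*

*More generally, if $\Pr[|p-\frac12|\le x]\sim c\,x^\beta$ as $x\to0$, with $c>0$ and $0<\beta<2$, then $R(s)\to\beta/2$ as $s\to\infty$.*

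The reason for the universality is that the dynamics magnifies a small window around $1/2$. Only labels that started within about $e^{-s}$ of $1/2$ are still contested at clock time $s$, and on that window every such density looks flat. The proofs are in Appendix A.

## 3 Examples

The table gives the exponent $\gamma$ at the start and in the limit $s\to\infty$. The entries are computed from the theorems, and we ran no simulations.

| Popularity law | $k=n^{o(1)}$ | $k=\sqrt n$ |
|---|---|---|
| Uniform on $[0.45,0.55]$ | $0.997\to1/2$ | $0.998\to3/4$ |
| Uniform on $(0,1)$ | $4/5\to1/2$ | $9/10\to3/4$ |
| Arcsine on $(0,1)$ | $3/4\to1/2$ | $7/8\to3/4$ |
| All equal to $p\ne1/2$ | $4p(1-p)\to0$ | $1-\frac12(1-2p)^2\to1/2$ |

The first row shows that the core is built by the dynamics, since the initial exponent is almost $1$. The last row shows that the density assumption in Theorem 3 cannot be dropped.

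The arcsine law can be solved in closed form. Here $\mu$ is standard Cauchy, so $\Psi(s)=1/(1+e^s)$ and $R=(1-\Psi)/2$. For $k=n^{o(1)}$, the exponent is therefore $\frac12+\sigma_t^2/(2d)+o(1)$ throughout the range of Theorem 1.

## 4 Discussion, Impact & Conclusion

Under our assumptions, the two premises of [1] are not independent. Homophily and copying produce a sublinear dominating core, and drive its size to the square root of the number of links. They do not produce lasting celebrities, since the core changes in every round. In this model, a high in-degree says nothing about a user's future influence.

The deterministic mean-field recursion of [1] does not see these effects. Started from identical parameters it never moves, whereas the stochastic model moves almost every label close to unanimity.

The results have three limits. They need $k\ge d^2$, which allows $k=\sqrt n$ and large powers of $\log n$, but not $k=\lceil\log n\rceil$. They stop before absorption. The square-root phase takes up a vanishing fraction of the elapsed time, although each halving of the diversity lasts order $\sigma_t/\sqrt{\log n}$ rounds. Finally, they exclude the start in which every popularity is exactly $1/2$. We expect sampling noise to lead to the same law there, but we have not proved it.

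## A Theoretical Properties of the Dynamics

**Conventions.** We write $\operatorname{avg}_v$ for the average over $U$, and $\|\cdot\|$ for the Euclidean or operator norm. The notation $\tilde O$ hides a constant and an absolute power of $\log n$, neither of which depends on the round or the user. For vectors it refers to the norm. We choose $C_0$ so large that each of these finitely many factors is at most $d^{1/100}$. *Overwhelming probability* means $1-n^{-\omega(1)}$. Put $\zeta=d^{-2/5}$.

**Lemma 1 (Local estimates).** *Let $T$ be a sum of $N\le n$ independent $\pm1$ variables, with variance $v^2$ and $v\ge\log^4n$. Let $j\equiv N\pmod2$, and suppose that $y=(j-\mathbb ET)/v$ lies in $[0,\log n]$. Then*
$$\Pr[T=j]=\tfrac2v\varphi(y)\big(1+\tilde O(1/v)\big),\qquad \Pr[T\ge j]=\bar\Phi(y)\big(1+\tilde O(1/v)\big).$$

*Proof.* Platonov's local limit theorem for sums of independent Bernoulli variables (see [15]) states that $\Pr[T=j]=\frac2v\varphi(y)+O(v^{-2})$, with an absolute constant.

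Let $K$ be the cumulant generating function of $T$. For $\pm1$ summands, $|K'''|\le2K''$. So for $0\le y\le2\log n$ there is $\theta=O(y/v)$ with
$$K'(\theta)=j,\qquad K''(\theta)=v^2(1+O(\theta)),\qquad \theta j-K(\theta)=y^2/2+O(y^3/v).$$
After tilting by $e^{\theta T}$, the variable $T$ is again a sum of independent signs, now with mean $j$. Applying Platonov's estimate to it gives the first formula for these $y$. Summing over $j$ gives the second, since the range $y>2\log n$ is negligible by Bernstein's inequality. ∎

**The invariant.** We fix a round and drop its index. Put $\delta_v=\xi_v-m$ and $D=\operatorname{diag}(D_i)$. We call the parameters *mixed* if $\sigma^2\ge d^{4/5}/\log n$ and
$$\max_v\|\delta_v\|\le\log n,\qquad \max_v|\langle m,\delta_v\rangle|\le d^{1/5},\qquad \big\|\operatorname{avg}_v\delta_v\delta_v^{\top}\big\|\le d^{-1/2}.\tag{1}$$
In that case $1/\sigma$ and $\lambda$ are $\tilde O(\zeta)$. We will often use $\sum_iD_i^2\le\sigma^2$. In Lemmas 2–5 we condition on mixed parameters, so that the vectors $X_u$ are independent.

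**Lemma 2 (Typical samples).** *With overwhelming probability the following hold.*

*(i) For all $u,v$, we have $\langle X_u-m,\delta_v\rangle=\tilde O(1)$ and $\langle X_u-m,Dm\rangle=\tilde O(\sigma)$.*

*(ii) For all $u$, we have $\sum_iD_i(X_{ui}-m_i)^2=\sum_iD_i^2+\tilde O(\sqrt d)$.*

*(iii) We have $\operatorname{avg}_uX_u=m+\tilde O(\sqrt{d/n})$ and $\|\operatorname{avg}_u(X_u-m)(X_u-m)^\top\|=\tilde O(1)$.*

*(iv) For all $S\subseteq U$, we have $\|\sum_{v\in S}(X_v-m)\|=\tilde O(|S|+d)$.*

*Proof.* For (i), write $X_u-m=(X_u-\xi_u)+\delta_u$. Apply Hoeffding's inequality to the first term and Cauchy–Schwarz to the second.

For (ii), apply Hoeffding's inequality, noting that $(X_{ui}-m_i)^2$ has mean $D_i-2m_i\delta_{ui}$.

In (iii), every entry is within $\tilde O(n^{-1/2})$ of its mean, and $d\le\sqrt n$. The mean of the matrix is $\operatorname{avg}_u\delta_u\delta_u^\top$ plus a diagonal matrix with entries in $[0,1]$.

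For (iv), fix a set $S$ of size $j$ and a unit vector $w$. Then $\sum_{v\in S}\langle w,X_v-\xi_v\rangle$ exceeds $\theta$ with probability at most $e^{-\theta^2/(2j)}$. Take $\theta^2=2j(j\log n+2d+\log^2n)$, and a union bound over $j$, over the at most $n^j$ sets, and over a $\frac12$-net of at most $5^d$ unit vectors. The vectors $\delta_v$ add at most $j\log n$. ∎

We call a value of $X_u$ *typical* if it satisfies (i) and (ii).

**One round.** Put $Z_{uv}=\langle X_u,X_v-m\rangle/\sigma$. The neighbors of $u$ are the $k$ users with the largest $Z_{uv}$. A prime on $\xi$, $m$ or $\delta$ denotes the next round.

**Lemma 3 (Selection).** *For typical $X_u$ there are numbers $z_u^\pm=z+\tilde O(\zeta)$, depending only on $X_u$ and the parameters, such that $\Pr[Z_{uv}\ge z_u^-\mid X_u]=(1+o(1))\kappa$ for all $v\ne u$. With overwhelming probability, for all $u$,*
$$\{v:Z_{uv}\ge z_u^+\}\subseteq\mathcal K(u)\subseteq\{v:Z_{uv}\ge z_u^-\},\tag{2}$$
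$$\xi_u'=m+\lambda DX_u+\tilde O(\zeta).\tag{3}$$

*Proof.* Condition on a typical value $X_u=x$. In the sums over $v$ below, we replace $X_u$ by an independent copy. This changes counts by at most $1$ and sums of vectors by $O(\sqrt d)$, which is negligible against $\zeta k$.

Put $T_v=\langle x,X_v\rangle$ and $b_v=\langle x,\delta_v\rangle/\sigma$. By (1) and Lemma 2(i),
$$b_v=\tilde O(d^{-1/5}),\qquad b_v^2=\tilde O(\zeta),\qquad \operatorname{avg}_vb_v=0.$$
The variable $T_v$ has mean $\langle x,m\rangle+\sigma b_v$. Its variance is $\sigma^2-2\langle m,\delta_v\rangle-\|\delta_v\|^2=\sigma^2+O(d^{1/5})$.

Take $j\equiv d\pmod 2$ such that $y=(j-\langle x,m\rangle)/\sigma$ is within $1/\log n$ of $z$. Lemma 1 and a Taylor expansion in $b_v$ give
$$\Pr[T_v\ge j]=\bar\Phi(y)+b_v\varphi(y)+\tilde O(\zeta\kappa).\tag{4}$$
Conditioning on the two values of $X_{vi}$, and using Lemma 1 again, gives
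$$\begin{aligned}\mathbb E\big[(X_{vi}-\xi_{vi})\mathbf 1\{T_v\ge j\}\big]&=\tfrac12(1-\xi_{vi}^2)\,x_i\Pr[T_v-x_iX_{vi}=j-1]\\&=(1-\xi_{vi}^2)\,x_i\,\frac{\varphi(y)}{\sigma}\big(1+yb_v+\tilde O(\zeta)\big).\end{aligned}\tag{5}$$

*Thresholds.* The term $b_v\varphi(y)$ cancels when (4) is averaged over $v$. By Bernstein's inequality, the number of users with $T_v\ge j$ is $n\bar\Phi(y)+\tilde O(\zeta k)$ with overwhelming probability. The admissible values of $y$ are spaced $2/\sigma=\tilde O(\zeta)$ apart, and $\bar\Phi'(y)=-(1+o(1))\ell\kappa$ in our range. We can therefore choose admissible values $z_u^\pm=z+\tilde O(\zeta)$ for which the two counts are $k+\tilde O(\zeta k)$ and lie on opposite sides of $k$. This proves (2), and (4) gives the first assertion.

*Mean.* Take $y=z_u^+$, and consider
$$M=\frac1k\sum_v(X_v-m)\mathbf 1\{T_v\ge j\}.$$
By (2), the set $\mathcal K(u)$ has only $\tilde O(\zeta k)$ further members. Since $d\le\zeta k$, Lemma 2(iv) gives $\xi_u'-m=M+\tilde O(\zeta)$. Bernstein's inequality in each coordinate gives $M=\mathbb EM+\tilde O(\sqrt{d/k})$, and $\sqrt{d/k}\le\zeta$.

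Put $\pi_v=\Pr[T_v\ge j]/\kappa=1+\tilde O(d^{-1/5})$. Since $\operatorname{avg}_v\delta_v=0$,
$$\mathbb EM=\operatorname{avg}_v(\pi_v-1)\delta_v+\frac1\kappa\operatorname{avg}_v\mathbb E\big[(X_v-\xi_v)\mathbf 1\{T_v\ge j\}\big].$$
By Cauchy–Schwarz and the last bound in (1), the first term has norm $\tilde O(d^{-1/5})\,d^{-1/4}\le\zeta$.

For the second term we use (5), where $\varphi(y)/(\kappa\sigma)=\lambda(1+\tilde O(\zeta))$. Replacing $1-\xi_{vi}^2$ by $D_i$ changes the vector by $O(\lambda\max_v\|\delta_v\|)=\tilde O(\zeta)$. After this replacement the terms $yb_v$ cancel in the average. Coordinate $i$ is then $\lambda D_ix_i(1+\tilde O(\zeta))$. Since $\lambda\|Dx\|\le\ell$, this proves (3). ∎

**Lemma 4 (Persistence).** *With overwhelming probability, $m'=m+\lambda Dm+\tilde O(\zeta)$, and the new parameters satisfy (1).*

*Proof.* Averaging (3) and using Lemma 2(iii) gives the formula for $m'$. Subtracting,
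$$\delta_u'=\lambda D(X_u-m)+e_u,\qquad \|e_u\|=\tilde O(\zeta).$$
Hence $\|\delta_u'\|\le2\ell+o(1)\le\log n$.

Next, $\|m'-m\|=\tilde O(1)$, so Lemma 2(i) gives
$$|\langle m',\delta_u'\rangle|\le\lambda|\langle Dm,X_u-m\rangle|+\sqrt d\,\|e_u\|+\tilde O(1)=\tilde O(d^{1/10})\le d^{1/5}.$$
Finally, Lemma 2(iii) gives $\|\operatorname{avg}_u\delta_u'\delta_u'^{\top}\|=\tilde O(\lambda^2+\zeta^2)\le d^{-1/2}$. ∎

**The shape of a neighborhood.** Put $\Lambda=\sqrt{2\log n}$ and
$$h_v=\frac{\langle m,X_v-m\rangle}{\sigma\Lambda\cos\vartheta},\qquad g_{uv}=\frac{\langle X_u-m,X_v-m\rangle}{\sigma\Lambda\sin\vartheta}.$$
Then $Z_{uv}=\Lambda(h_v\cos\vartheta+g_{uv}\sin\vartheta)$ and $z=\Lambda(\cos\alpha+o(1))$. By (2), the neighbors of $u$ are the users $v$ for which $(h_v,g_{uv})$ lies in the half-plane
$$H=\{(h,g):h\cos\vartheta+g\sin\vartheta\ge\cos\alpha\},$$
up to a shift of its boundary by $o(1)$.

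**Lemma 5 (Planar tails).** *Suppose that $c\le\rho\le1-c$. Let $A$ be a fixed convex subset of the plane with nonempty interior. Uniformly over typical $X_u$ and over $v\ne u$,*
$$\Pr[(h_v,g_{uv})\in A\mid X_u]=n^{-\operatorname{dist}(0,A)^2+o(1)}.$$

*Proof.* Given $X_u$, the vector $Y=\Lambda(h_v,g_{uv})$ is a sum of $d$ independent terms of norm $O(1/\sigma)$. Its mean is $o(1)$ by (1) and Lemma 2(i).

In computing its covariance we may replace $1-\xi_{vi}^2$ by $D_i$, because $\sum_i|1-\xi_{vi}^2-D_i|\le2\sqrt d\log n=o(\sigma^2)$. We have $\sum_im_i^2D_i=\sigma^2\cos^2\vartheta$ and $\sum_iD_i^2=\sigma^2\sin^2\vartheta$. So Lemma 2(i) and (ii) show that the covariance is $I+o(1)$.

Since $\Lambda/\sigma\to0$, it follows that $\Lambda^{-2}\log\mathbb Ee^{\Lambda\langle\theta,Y\rangle}\to\|\theta\|^2/2$ for each $\theta\in\mathbb R^2$. By the Gärtner–Ellis theorem [16, Theorem 2.3.6], $Y/\Lambda$ satisfies a large deviation principle with speed $\Lambda^2$ and rate $\|\cdot\|^2/2$. This gives the formula along every sequence of choices, and hence uniformly. ∎

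**Proof of Theorem 1.** The flow of $\dot x=x(1-x^2)$ on $[-1,1]$ is
$$f_s(x)=\frac{xe^s}{\sqrt{1-x^2+x^2e^{2s}}}.$$
It is $e^s$-Lipschitz, because the derivative of $x(1-x^2)$ is at most $1$. Also $1-f_s(2p-1)^2=W_s$. We apply $f_s$ to vectors coordinatewise.

The functions $W_s$ and $W_s^2$ are monotone in $|\mu|$ and take values in $[0,1]$. By the Dvoretzky–Kiefer–Wolfowitz inequality, their sums over the $d$ labels are within $O(\sqrt d\log n)$ of their expectations, for all $s$ at once, with overwhelming probability.

We show by induction that the parameters are mixed as long as $s_t\le\frac1{10}\log d$. Condition (1) holds in round $0$, where all $\delta_v$ vanish, and Lemma 4 carries it forward. If the rounds $j<t$ are mixed, then Lemma 4 and $\lambda_j\ge d^{-1/2}$ give
$$\|m^{(j+1)}-f_{\lambda_j}(m^{(j)})\|=\tilde O(\zeta+\lambda_j^2\sqrt d)=\lambda_j\,\tilde O(d^{1/10}).$$
Therefore
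$$\|m^{(t)}-f_{s_t}(m^{(0)})\|\le\tilde O(d^{1/10})\sum_{j<t}\lambda_je^{s_t-s_{j+1}}\le\tilde O(d^{1/10})\,e^{s_t}=\tilde O(d^{1/5}).$$
By Cauchy–Schwarz,
$$\sum_iD_i=d\,\mathbb EW_{s_t}+\tilde O(d^{7/10}),\qquad \sum_iD_i^2=d\,\mathbb EW_{s_t}^2+\tilde O(d^{7/10}).$$
We have $\Psi(s)\ge e^{-2s}\Psi(0)$, so $d\Psi(s_t)\ge\Psi(0)d^{4/5}$. Hence $\sigma_t^2=(1+o(1))d\Psi(s_t)\ge d^{4/5}/\log n$, which completes the induction. The formula for $\rho_t^2=1-\sum_iD_i^2/\sigma_t^2$ also follows. There are at most $\sqrt d\log d$ rounds, so a union bound covers all of them.

Finally, $s_{t+1}-s_t=(1+o(1))\,\ell/\sqrt{d\Psi(s_t)}=o(1)$. The number of rounds is thus given by a Riemann sum for the stated integral. ∎

**Proof of Theorem 2.** By the previous proof, we may condition on the earlier rounds and assume that the parameters are mixed. Passing to subsequences, we may assume that $\vartheta$ converges in $(0,\pi/2)$. Let $\eta>0$ be a constant, small in terms of $\epsilon$, $\alpha$ and this limit. The distances used below change by $o(1)$ when $H$ is perturbed by $o(1)$, so Lemma 5 applies to the perturbed regions.

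Lemma 5 and Chernoff's bound give two facts with overwhelming probability.

- **(F1)** For each $u$, at most $n^{1-\operatorname{dist}(0,A)^2+o(1)}+O(\log^2n)$ users $v$ have $(h_v,g_{uv})\in A$. At least one does if $\operatorname{dist}(0,A)<1$.
- **(F2)** Fix $x$ such that $y=(\cos\alpha-x\cos\vartheta)/\sin\vartheta$ lies in $(0,1)$. Every user $v$ with $h_v\le x$ has at most $n^{1-y^2+o(1)}$ followers.

For (F2), note that a follower $u$ of $v$ has $g_{uv}\ge y-o(1)$. Since $g_{uv}=g_{vu}$, we can apply (F1) with the roles of $u$ and $v$ exchanged.

*(a)* The point of $H$ nearest to the origin is $P_0=\cos\alpha\,(\cos\vartheta,\sin\vartheta)$. Every $P\in H$ satisfies $\|P\|^2\ge\cos^2\alpha+\|P-P_0\|^2$. Put $x_0=\cos\alpha\cos\vartheta$. By (F1), each user has at most $n^{a-\eta^2+o(1)}+O(\log^2n)=o(k)$ neighbors with $|h_v-x_0|\ge\eta$.

The set $\{v:h_v\ge x_0-\eta\}$ therefore contains $(1-o(1))k$ neighbors of every user. By (F1), its size is at most $n^{1-x_0^2+O(\eta)}=n^{\gamma+O(\eta)}$.

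Conversely, users with $h_v>x_0+\eta$ receive $o(nk)$ links in total. By (F2), each other user has at most
$$n^{1-\cos^2\alpha\sin^2\vartheta+O(\eta)}=n^{1+a-\gamma+O(\eta)}$$
followers. So a set of at most $n^{\gamma-\epsilon}$ users receives $o(nk)$ links.

*(b)* If $\alpha=0$, then $\gamma'=\gamma$, and the set from (a) dominates. If $\alpha>0$, put $\psi=\max\{\vartheta-\alpha,0\}+\eta$. Then $|\vartheta-\psi|\le\alpha-\eta$, so $(\cos\psi,\sin\psi)$ is an interior point of $H$. So is $(x_1,y_1)=(1-\eta')(\cos\psi,\sin\psi)$, for a small constant $0<\eta'<\eta$.

The quadrant $\{h\ge x_1,\ g\ge y_1\}$ lies in the interior of $H$, at distance less than $1$ from the origin. By (F1), every user has a neighbor in $\{v:h_v\ge x_1\}$. This set has at most $n^{1-x_1^2+o(1)}\le n^{\gamma'+O(\eta)}$ members.

The lower bound is trivial unless $\gamma'\ge\epsilon$, so assume this and put $x_2=\cos(\vartheta-\alpha)$. The half-plane $H$ meets the closed unit disk in the convex hull of the arc with angles in $[\vartheta-\alpha,\vartheta+\alpha]$. On this set $h\le x_2$. Hence $H\cap\{h\ge x_2+\eta\}$ is at distance greater than $1$ from the origin.

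By Lemma 5 and a union bound over $v$, a given user has a neighbor with $h_v\ge x_2+\eta$ with probability $o(1)$. By Markov's inequality, with high probability only $o(n)$ users have such a neighbor. For the remaining $v$, apply (F2) with $y=\sin(\vartheta-\alpha)-O(\eta)$. Each has at most $n^{1-\gamma'+O(\eta)}$ followers. So a set of at most $n^{\gamma'-\epsilon}$ users is followed by $o(n)$ users.

*(c)* Given a typical $X_u$, the events $\{Z_{uv}\ge z_u^-\}$ for $v\in S\setminus\{u\}$ are independent. Each has probability $(1+o(1))\kappa$ by Lemma 3. By (2) and Bernstein's inequality, $u$ has at most $\kappa|S|+o(k)$ neighbors in $S$ with overwhelming probability. ∎

**Proof of Theorem 3.** We start with the last assertion. Let $F(x)=\Pr[|\mu|\le x]$. Since $|\mu|\sim2|p-\frac12|$ near $p=\frac12$, we have $F(x)\sim c'x^\beta$ as $x\to0$, for some $c'>0$. Consequently $F(x)=O(x^\beta)$ for all $x>0$. For $j=1,2$,
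$$\mathbb EW_s^j=\int_0^\infty F(ye^{-s})\,\frac{2jy}{(1+y^2)^{j+1}}\,dy.$$
Since $\beta<2$, dominated convergence and an integration by parts give
$$e^{\beta s}\,\mathbb EW_s^j\to c'\beta\int_0^\infty\frac{y^{\beta-1}}{(1+y^2)^j}\,dy=\frac{c'\beta}{2}\cdot\frac{\Gamma(\beta/2)\,\Gamma(j-\beta/2)}{\Gamma(j)}.$$
The ratio of the limits for $j=2$ and $j=1$ is $1-\beta/2$. Hence $R(s)\to\beta/2$.

A continuous positive density at $1/2$ gives $\beta=1$. Then $\Psi(s)=\Theta(e^{-s})$ and $R(s)\to1/2$. By Theorem 1, the diversity is $O(d^{0.9})$, and so less than $V$, in the last round with $s_t\le\frac1{10}\log d$. The first round with $\sigma_t^2\le V$ therefore lies in the range of Theorem 1. In that round $\Psi(s_t)\le(1+o(1))V/d\to0$, so $s_t\to\infty$ and $\rho_t^2\to1/2$.

This round is determined by the earlier ones, so Theorem 2 applies with $\vartheta\to\pi/4$. We get $\gamma\to(1+a)/2$, that is, $n^\gamma=\sqrt{nk}\,n^{o(1)}$. We also get $\gamma'\to\sin^2(\pi/4-\alpha)=\frac12-\sqrt{a(1-a)}$ if $a\le1/2$, and $\gamma'\to0$ otherwise. ∎
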